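\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\ten}[1]{\bm{\mathcal{#1}}}
\newcommand{\A}{\ten{A}}\newcommand{\D}{\ten{D}}\newcommand{\F}{\ten{F}}
\newcommand{\G}{\ten{G}}\newcommand{\HH}{\ten{H}}\newcommand{\LL}{\ten{L}}
\newcommand{\NN}{\ten{N}}\newcommand{\SSS}{\ten{S}}\newcommand{\W}{\ten{W}}
\newcommand{\X}{\ten{X}}\newcommand{\Z}{\ten{Z}}\newcommand{\PP}{\ten{P}}
\newcommand{\x}{\bm{x}}\newcommand{\y}{\bm{y}}\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}\newcommand{\f}{\bm{f}}\newcommand{\p}{\bm{p}}
\newcommand{\R}{\mathbb{R}}\newcommand{\E}{\mathbb{E}}
\newcommand{\none}{n_{(1)}}\newcommand{\ntwo}{n_{(2)}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

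\title{Exact Recovery of Tensor Robust Principal Component Analysis under Nonlinear Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work considers Tensor Robust Principal Component Analysis (TRPCA) for tensors that become low-rank only after a nonlinear map, such as a neural network, is applied to each tube. Such transforms perform well in practice, but the known exact recovery guarantees require a linear transform. We give two guarantees without this requirement. First, for a bi-Lipschitz transform, and under incoherence and a mild regularity condition, minimizing the transformed nuclear norm plus the $\ell_1$-norm recovers both components exactly. The errors have random locations, arbitrary values and any density below $1/2$. For bounded distortion, the admissible rank has the same order as in the theorem of Lu and Zhou for orthogonal transforms. Second, for smooth deep networks that obey an uncertainty principle, a sequence of convex programs converges geometrically to the true tensor from every starting point, at nearly linear rank and a constant error density. We also show that no efficient method can treat a general bi-Lipschitz transform as a black box. The proofs use a Gaussian comparison in place of a dual certificate.
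\end{abstract}

\section{Introduction}

Videos, hyperspectral images and many other data sets are 3-way tensors with strong internal correlations. Some of their entries are often grossly wrong, at unknown positions. Tensor Robust Principal Component Analysis (TRPCA) models the observation as $\X=\LL_0+\SSS_0$, with $\LL_0$ structured and $\SSS_0$ sparse, and asks for both terms. For matrices, Robust PCA \cite{rpca} solves this problem by
\begin{equation}\label{rpca}
\min_{\bm L,\bm S}\ \norm{\bm L}_*+\lambda\norm{\bm S}_1,\quad\text{s.t. }\bm X=\bm L+\bm S.
\end{equation}

A successful extension of (\ref{rpca}) comes from the tensor-tensor product \cite{kilmer,kernfeld}. One applies a transform to every tube and sums the nuclear norms of the resulting frontal slices. Exact recovery was proved for the discrete Fourier transform in \cite{lu20}. Lu and Zhou \cite{luzhou} treated all multiples of real orthogonal matrices. For $n\times n\times n_3$ tensors with incoherence $\mu$, their theorem allows tubal rank of order $n/(\mu\log^2(nn_3))$ and a constant fraction of errors. They also found that the transform strongly affects the results on images, and proposed looking for better ones. Recovery guarantees now exist for unitary transforms \cite{song}, for completion under injective linear transforms \cite{ge}, and for convolutional lifts \cite{zhou26}. Linear transforms have also been learned from data \cite{kong,newman}.

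More recently, this search has left the linear class. Luo et al.\ \cite{luo} apply a multilayer network to the tubes. Li et al.\ \cite{li} compose a semi-orthogonal matrix with an entrywise nonlinearity, and \cite{karmakar} gives a quaternion version. These models report clear gains over linear transforms. Their theory, however, concerns convergence to a critical point \cite{li}, and to our knowledge no exact recovery theorem is available. Nonlinear models for matrices concern other structures, namely an entrywise link \cite{ganti} or a feature map of the columns \cite{ongie,fan}. There are two main difficulties. One wrong entry can spoil a whole transformed tube, so every entry of the transformed observation may be wrong. Also, the objective is nonconvex, so a dual certificate says nothing about distant competitors.

In this work, we study the program
\begin{equation}\label{model}
\min_{\LL,\SSS}\ \norm{\phi(\LL)}_*+\lambda\norm{\SSS}_1,\quad\text{s.t. }\X=\LL+\SSS,\ \ \norm{\LL}_\infty\le R,
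\end{equation}
where $\phi$ is a given nonlinear map applied to each tube and $R$ bounds the range of the data. We obtain the following results.
\begin{enumerate}[1.]
\item For a bi-Lipschitz $\phi$ with distortion $\kappa$, program (\ref{model}) is exact up to rank $n/(\kappa^2\mu)$, divided by a squared logarithm, at every error density below $1/2$ (Theorem \ref{thm1}). The map need not be smooth, monotone or close to linear.
\item For a smooth network satisfying an uncertainty principle, each step of Algorithm \ref{alg} solves a convex program and halves the distance to $\LL_0$, from any starting point (Theorem \ref{thm2}). The nonlinearity need not be weak. Its strength only determines the admissible error density and a factor in the rank bound.
\item The regularity condition in the first result cannot be deleted. The second result has no black-box analogue for general bi-Lipschitz maps (Propositions \ref{propscale} and \ref{propquery}).
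\end{enumerate}

The main idea is as follows. We divide the tube positions into $m$ groups, each large enough to determine the tangent component of every transformed slice, as in matrix completion \cite{candesrecht}. Any candidate error has at most a $1/m$ share of its $\ell_1$-mass in some group. So the set of candidate errors, however curved, is covered by $m$ Lipschitz images of subsets of a small $\ell_1$-ball times a nuclear norm ball. A $1$-Lipschitz map cannot increase Gaussian width, and a set of small width cannot concentrate on a random support. The use of comparison inequalities for sampling $\ell_1$-norms goes back to Talagrand \cite{talagrand}, who considered linear subspaces.

Section \ref{sec2} defines the transforms and the associated rank. Section \ref{sec3} states the recovery guarantees and the algorithm. Section \ref{sec4} gives the two negative results, and Section \ref{sec5} concludes. The longer proofs are in the Appendix.

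\section{Tensor Tubal Rank and Tensor Nuclear Norm under Nonlinear Transform}\label{sec2}

\subsection{Notations}
For a 3-way tensor $\A$, we write $\bm A^{(k)}$ for the $k$-th frontal slice and $\A_{ij}$ for the tube $\A(i,j,:)$. The norms $\norm{\A}_1$, $\norm{\A}_F$, $\norm{\A}_\infty$, the inner product, the absolute value $|\A|$ and the product $\circ$ are entrywise. We put $\norm{\A}_*=\sum_k\norm{\bm A^{(k)}}_*$, so that $\norm{\A}_F\le\norm{\A}_*\le\norm{\A}_1$. The spectral norm of a matrix is $\norm{\cdot}$, and $\bm e_i$ is a standard basis vector. The projection $\PP_\Omega$ keeps the entries in $\Omega$. For a set $I$ of positions $(i,j)$, $\PP_I$ keeps the tubes in $I$. The data have size $n_1\times n_2\times n_3$, and $\none=\max(n_1,n_2)$, $\ntwo=\min(n_1,n_2)$. The tubes of $\LL_0$ are denoted by $\x_{ij}$. The letters $c$ and $C$, with or without subscripts, are positive universal constants.

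\subsection{Tensor Nuclear Norm under Nonlinear Transform}
A transform is a Lipschitz map $\phi:[-R,R]^{n_3}\to\R^d$. It acts on tensors by $\phi(\A)_{ij}=\phi(\A_{ij})$.

\begin{defn}\textbf{(Tubal rank and nuclear norm)}
The tubal rank of $\A$ under $\phi$ is the largest rank of a frontal slice of $\phi(\A)$. The tensor nuclear norm of $\A$ under $\phi$ is $\norm{\phi(\A)}_*$.
\end{defn}
This is the regularizer of \cite{luo,li}. Despite its name, it is in general not convex in $\A$.

\begin{defn}\textbf{(Distortion)}
The transform has distortion $\kappa$ if, for all $\x,\x'\in[-R,R]^{n_3}$,
\begin{equation}\label{bilip}
\norm{\x-\x'}_2\le\norm{\phi(\x)-\phi(\x')}_2\le\kappa\norm{\x-\x'}_2 .
\end{equation}
\end{defn}
Any Lipschitz encoder with a Lipschitz left inverse has this form after rescaling.

\begin{defn}\textbf{(Smooth network)}\label{defnet}
A smooth network with $M$ neurons is a map $\phi$ given by
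\[
\y=\bm A_1\x+\bm A_2\bm a+\bm b,\qquad \bm a=\sigma(\y)\in\R^M,\qquad \phi(\x)=\bm A_3\x+\bm A_4\bm a .
\]
Here $\bm A_2$ is strictly lower triangular, $\sigma$ acts entrywise, $|\sigma'|\le1$, and $\sigma'$ is $\beta$-Lipschitz. For a diagonal matrix $\bm\Sigma$ and $(\h,\f)\in\R^{n_3+M}$, the linear system
\begin{equation}\label{lin}
\bm u=\bm A_1\h+\bm A_2\bm v,\qquad \bm v=\bm\Sigma\bm u+\f,\qquad \bm o=\bm A_3\h+\bm A_4\bm v
\end{equation}
has a unique solution. The network has gain $K\ge1$ if $\max(\norm{\bm u}_2,\norm{\bm o}_2)\le K\norm{(\h,\f)}_2$ whenever $\norm{\bm\Sigma}\le1$. We write $\bm J(\x)$ for the matrix of $(\h,\f)\mapsto\bm o$ when $\bm\Sigma=\bm\Sigma(\x):=\operatorname{diag}\sigma'(\y(\x))$.
\end{defn}
This covers any depth and skip connections. If the depth and the spectral norms of the weights are bounded, then $K$ is bounded independently of the widths. We call $\f$ a fault vector, since it perturbs the outputs of the neurons.

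For two inputs $\x,\x'$, put $\p=\y(\x')-\y(\x)$ and $\f=\bm a(\x')-\bm a(\x)-\bm\Sigma(\x)\p$. Substitution in (\ref{lin}) gives
\begin{equation}\label{fault}
\phi(\x')-\phi(\x)=\bm J(\x)(\x'-\x,\f).
\end{equation}
By the mean value theorem, $\bm a(\x')-\bm a(\x)=\bm\Sigma\p$ for a diagonal $\bm\Sigma$ with $\norm{\bm\Sigma}\le1$. With Taylor's theorem, this yields
\begin{equation}\label{taylor}
\norm{\p}_2\le K\norm{\x'-\x}_2,\qquad \norm{\f}_2\le2\norm{\p}_2,\qquad \norm{\f}_1\le\tfrac\beta2\norm{\p}_2^2 .
\end{equation}
Throughout, $N=n_1n_2(n_3+d+M)$, with $M=0$ when no network is specified.

\section{TRPCA under Nonlinear Transform and the Exact Recovery Guarantee}\label{sec3}

The transform $\phi$ and the tensor $\LL_0$ are fixed, with $\norm{\LL_0}_\infty\le R/2$. We observe
\[
\X=\LL_0+\SSS_0+\NN .
\]
The tensor $\SSS_0$ is supported in a set $\Omega$ that contains each index independently with probability $\rho$. The dense term $\NN$ accounts for noise and model error. The values of $\SSS_0$ and $\NN$ are arbitrary and may depend on $\Omega$.

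\subsection{Tensor Incoherence Conditions}
Let $\LL_0$ have tubal rank at most $r$ under $\phi$, where $r\ge1$. Let $\bm U_k,\bm V_k$ be the factors in the skinny SVD of the $k$-th slice of $\phi(\LL_0)$, and let $\W$ have slices $\bm U_k\bm V_k^\top$.

\begin{defn}\textbf{(Tensor Incoherence Conditions)}
Let $\mu\ge1$. The standard condition is that, for all $i,j,k$,
\begin{equation}\label{inc1}
\norm{\bm U_k^\top\bm e_i}_2^2\le\frac{\mu r}{n_1},\qquad \norm{\bm V_k^\top\bm e_j}_2^2\le\frac{\mu r}{n_2}.
\end{equation}
The joint condition, for a transform of distortion $\kappa$, is that for all $i,j$ and $\x\in[-R,R]^{n_3}$,
\begin{equation}\label{inc2}
|\ip{\W_{ij}}{\phi(\x)-\phi(\x_{ij})}|\le\kappa\sqrt{\frac{\mu r}{n_1n_2}}\,\norm{\x-\x_{ij}}_1 .
\end{equation}
The linearized joint condition, for a smooth network of gain $K$, is that for all $i,j$,
\begin{equation}\label{inc3}
\norm{\bm J(\x_{ij})^\top\W_{ij}}_\infty\le K\sqrt{\frac{\mu r}{n_1n_2}} .
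\end{equation}
\end{defn}
Condition (\ref{inc2}) holds whenever $\max_{ij}\norm{\W_{ij}}_2^2\le\mu r/(n_1n_2)$, but this test may lose a factor $d$ in $\mu$. For smooth networks it suffices to examine the true tubes, with no such loss.

\begin{prop}
For a smooth network of gain $K$ and distortion $\kappa$, (\ref{inc3}) implies (\ref{inc2}) with $\mu$ multiplied by $K^2(1+\beta RK^2)^2$.
\end{prop}
\begin{proof}
Let $\h=\x-\x_{ij}$. By (\ref{fault}) and (\ref{taylor}), $\phi(\x)-\phi(\x_{ij})=\bm J(\x_{ij})(\h,\f)$ with $\norm{\f}_1\le\frac\beta2K^2\norm{\h}_2^2\le\beta RK^2\norm{\h}_1$. Now apply H\"older's inequality and $\kappa\ge1$.
\end{proof}

A Lipschitz map can behave differently at every scale. To pass from a tiny error to zero error, we need one scale below which this stops.

\begin{defn}\textbf{(Conical transform)}
Let $0<\epsilon\le R/2$. The transform is $\epsilon$-conical at $\LL_0$ if, for all $i,j$, all $\norm{\h}_1\le\epsilon$ and all $0<t\le1$,
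\begin{equation}\label{conical}
\norm{\phi(\x_{ij}+t\h)-\phi(\x_{ij})-t(\phi(\x_{ij}+\h)-\phi(\x_{ij}))}_1\le t\norm{\h}_1/N .
\end{equation}
\end{defn}
Every directionally differentiable Lipschitz map is $\epsilon$-conical for some $\epsilon>0$, and only $\log\log(R/\epsilon)$ will matter. If the Jacobian is $\beta'$-Lipschitz, one can take $\epsilon=\min(R/2,1/(\beta'N^2))$. For a ReLU or leaky ReLU network, the left side of (\ref{conical}) vanishes until a nonzero pre-activation changes sign. If the weights, $R$ and $\LL_0$ are rational with $B$ bits in total, this gives $\log\log(eR/\epsilon)=O(\log B)$.

\subsection{Main Results}

\begin{thm}\label{thm1}
There are universal constants $c_0,c_1>0$ with the following property. Let $\phi$ have distortion $\kappa$, and let $\LL_0$ obey (\ref{inc1}) and (\ref{inc2}). Let $\rho<1/2$, $0<\epsilon\le R/2$ and $\Gamma=\log N+\log\log(eR/\epsilon)$. Suppose that
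\begin{equation}\label{rank1}
r\le\frac{c_1(1-2\rho)^2\,\ntwo}{\kappa^2\mu\,\Gamma^2}.
\end{equation}
Then, with probability at least $1-N^{-10}$ over $\Omega$, for all $\SSS_0$ supported in $\Omega$ and all $\NN$, every minimizer of (\ref{model}) with $\lambda=c_0/\sqrt{\none}$ satisfies
\[
\norm{\hat{\LL}-\LL_0}_1\le\max\Big\{\epsilon,\ \frac{4\norm{\NN}_1}{1-2\rho}\Big\}.
\]
If $\phi$ is $\epsilon$-conical at $\LL_0$, the term $\epsilon$ can be dropped from this bound. In particular, $(\LL_0,\SSS_0)$ is then the unique minimizer when $\NN=0$.
\end{thm}

We compare Theorem \ref{thm1} with the linear theory in three respects.
\begin{enumerate}[1.]
\item The setting of \cite{luzhou} is $\phi(\x)=\bm L\x/\sqrt\ell$ with $\bm L^\top\bm L=\ell\bm I$. There $\kappa=1$, $\epsilon=R/2$ is allowed, (\ref{inc2}) is their third incoherence condition, and (\ref{rank1}) has the order of their rank bound. Our condition (\ref{inc1}) is imposed on each slice, so it is stronger than their averaged version.
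\item With arbitrary error values, the limit $1/2$ is optimal. At $\rho=1/2$, overwriting the entries in $\Omega$ by those of a second admissible tensor gives an observation whose law is symmetric in the two tensors. For matrices, higher densities are possible if the signs are random \cite{ganesh}.
\item The error bound is in the $\ell_1$-norm, and its constant depends neither on the dimensions nor on $\phi$. The classical stability bound for matrices \cite{stable} is in the Frobenius norm and carries a factor $\sqrt{n_1n_2}$.
\end{enumerate}

\subsection{Recovery by a Sequence of Convex Programs}
Program (\ref{model}) is nonconvex. For smooth networks, Algorithm \ref{alg} replaces it by convex programs. We write $\ten J_{\LL}$ for the linear map that applies $\bm J(\LL_{ij})$ at position $(i,j)$.

\begin{algorithm}[h]
\caption{TRPCA under a smooth network}\label{alg}
\textbf{Input:} $\X$, the network $\phi$, a tolerance $\tau\ge0$, and any $\LL^{0}$ with $\norm{\LL^0}_\infty\le R$.\\
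\textbf{Parameters:} $\lambda=c_0/\sqrt{\none}$ and $\gamma=1/(64K^4(1+\beta R))$.\\
\textbf{for} $t=0,1,\dots$, find a feasible pair $(\LL^{t+1},\F)$ whose value is within $\lambda\tau$ of
\begin{equation}\label{step}
\min_{\norm{\LL}_\infty\le R,\ \F\in\R^{n_1\times n_2\times M}}
\norm{\phi(\LL^t)+\ten J_{\LL^t}(\LL-\LL^t,\F)}_*+\lambda\norm{\X-\LL}_1+\lambda\gamma\big(\norm{\F}_1+\beta\norm{\F}_F^2\big).
\end{equation}
\end{algorithm}

Repeated linearization is classical \cite{burke} and has been used with RPCA for image alignment \cite{rasl}. Penalized slack variables in linearized dynamics appear in optimal control \cite{mao}. Here they give global convergence for the following reason. By (\ref{taylor}), the linearization error is a fault whose $\ell_1$-norm is at most a constant times the $\ell_1$-error of $\LL^t$. A small $\gamma$ therefore produces a contraction. The next condition ensures that cheap faults cannot imitate the sparse errors.

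\begin{defn}\textbf{(Separation)}
For an integer $1\le s\le n_3$, the network is $s$-separating at $\LL_0$ if
\begin{equation}\label{sep}
\norm{\h}_2\le2\norm{\bm J(\x_{ij})(\h,\f)}_2
\end{equation}
for all $i,j$ and all $(\h,\f)$ with at most $2s$ nonzero entries.
\end{defn}
This is an uncertainty principle between input coordinates and neurons, in the spirit of \cite{donoho}. It involves only the true tubes.

\begin{thm}\label{thm2}
Let $\phi$ be a smooth network of gain $K$ that is $s$-separating at $\LL_0$, and let $\LL_0$ obey (\ref{inc1}) and (\ref{inc3}). Put $\theta=K^5(1+\beta R)$, and suppose that, for a sufficiently small universal constant $c_2$,
\begin{equation}\label{rank2}
r\le\frac{c_2\,\ntwo}{\theta^2\mu\log^2N},\qquad \rho n_3+\log N\le\frac{c_2\,s}{\theta^2}.
\end{equation}
Then, with probability at least $1-N^{-10}$ over $\Omega$, for all $\SSS_0$ supported in $\Omega$, all $\NN$, all starting points and all $t$,
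\[
\norm{\LL^t-\LL_0}_1\le2^{-t}\norm{\LL^0-\LL_0}_1+8\norm{\NN}_1+4\tau .
\]
\end{thm}

Each program (\ref{step}) is a semidefinite program of polynomial size. When $\NN=0$, accuracy $\delta$ takes $O(\log(NR/\delta))$ of them with $\tau=\delta/8$. So recovery is exact and takes polynomial time in the same sense as for (\ref{rpca}). Theorem \ref{thm2} does not assume (\ref{bilip}), and it allows $d<n_3$.

Separation is typical. The next result uses a random orthogonal matrix, as do the synthetic tests in \cite{luzhou}. The rest of the network is deterministic.

\begin{prop}\label{proprom}
Fix a smooth network $\phi_0$ and vectors $\bm g_{ij}\in\R^{n_3}$ at which its Jacobian satisfies $\norm{\nabla\phi_0(\bm g_{ij})\h}_2\ge\norm{\h}_2$ for all $\h$. Let $\bm Q$ be a uniformly random orthogonal matrix, and set $\phi(\x)=\phi_0(\bm Q\x)$ and $\x_{ij}=\bm Q^\top\bm g_{ij}$. If $s\le n_3$ and
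\[
s\log\big(e(n_3+M)/s\big)+\log N\le c_3n_3,
\]
then $\phi$ is $s$-separating at $\LL_0$ with probability at least $1-e^{-n_3/64}$.
\end{prop}
Thus $s$ can be proportional to $n_3$ when $M=O(n_3)$ and $n_3\gg\log N$. If $K$ and $\beta R$ are bounded, Algorithm \ref{alg} then corrects a constant fraction of errors at rank of order $\ntwo/(\mu\log^2N)$.

\section{Limits of Recovery under Nonlinear Transform}\label{sec4}
Two features of our results have no counterpart for linear transforms. The first is the scale $\epsilon$. It cannot be removed from (\ref{rank1}), even for infinitely differentiable maps.

\begin{prop}\label{propscale}
Fix $\rho>0$ and let $n_1=n_2=n_3=n$. There are a $C^\infty$ transform with $\kappa=4$ and a tensor $\LL_0$ obeying (\ref{inc1}) and (\ref{inc2}) with $r=1$, $\mu=4$ and $R=4$ such that the following holds. With probability tending to one as $n\to\infty$, there is an $\SSS_0$ supported in $\Omega$ for which $(\LL_0,\SSS_0)$ does not minimize (\ref{model}) for any $\lambda>0$, although $\NN=0$.
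\end{prop}

The second feature is that Algorithm \ref{alg} uses the internal structure of $\phi$.

\begin{prop}\label{propquery}
Fix $0<\rho<1/2$. Let $n_3$ be even and sufficiently large, and let $n_1=n_2=n_3^2$. Consider any randomized algorithm that is given $\X$ and makes at most $e^{c\rho n_3}$ evaluations of $\phi$ and $\phi^{-1}$. There is an instance satisfying all hypotheses of the exact statement in Theorem \ref{thm1}, with $r=1$ and a universal $\kappa$, on which the algorithm returns $\LL_0$ with probability at most $1/10$.
\end{prop}

\section{Conclusions}\label{sec5}
Exact recovery in TRPCA does not depend on linearity of the transform. It holds for bi-Lipschitz maps at the rank known for orthogonal ones, up to the squared distortion. For smooth separating networks it is achieved by convex programs from any starting point.

Several questions remain. Our transform is fixed before $\Omega$ is drawn. This covers networks trained on other data, but not the self-supervised training of \cite{luo,li}. Theorem \ref{thm1} applies to bi-Lipschitz ReLU networks, whereas Theorem \ref{thm2} needs a smooth activation. Finally, we have not optimized the constants or the power of $K$, and we have not tested Algorithm \ref{alg} numerically.

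\section*{Appendix}

\subsection{Known Results Used in the Proofs}
\begin{enumerate}[(F1)]
\item (Sudakov--Fernique \cite[Thm.~7.2.11]{vershynin}.) Let $(\bm a_z)$ and $(\bm b_z)$ be bounded families of vectors with $\norm{\bm a_z-\bm a_{z'}}_2\le\norm{\bm b_z-\bm b_{z'}}_2$ for all $z,z'$. Then $\E\sup_z\ip{\bm g}{\bm a_z}\le\E\sup_z\ip{\bm g'}{\bm b_z}$ for standard Gaussian vectors $\bm g,\bm g'$.
\item (\cite[Thm.~3.1]{bvh}.) Let the $n_1\times n_2$ matrix $\bm B$ have rows and columns of $\ell_2$-norm at most $b$, and let $\bm G$ be standard Gaussian. Then $\E\norm{\bm B\circ\bm G}\le C(b+\norm{\bm B}_\infty\sqrt{\log\ntwo})$.
\item (Matrix Chernoff \cite{tropp}.) Consider a sum of independent positive semidefinite operators of norm at most $\delta$ on a space of dimension $D$, with mean $q\bm I$. Its least eigenvalue is below $q/2$ with probability at most $De^{-q/(8\delta)}$.
\item (\cite[Thm.~6.10]{blm}.) If $f$ is convex and $L$-Lipschitz, and $\omega$ has independent entries in $[0,1]$, then $\mathbb P(f(\omega)>\E f(\omega)+u)\le e^{-u^2/(2L^2)}$.
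\item (Kirszbraun \cite{kirszbraun}.) A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
\end{enumerate}

\subsection{The Main Lemma}
For $\D\in\R^{n_1\times n_2\times d}$, let $\D^\perp$ have slices $(\bm I-\bm U_k\bm U_k^\top)\bm D^{(k)}(\bm I-\bm V_k\bm V_k^\top)$. The map $\D\mapsto\D^\perp$ is an orthogonal projection and does not increase $\norm{\cdot}_*$. Its kernel is $T=\bigoplus_kT_k$, where $T_k$ is the tangent space of the $k$-th slice. For $\Gamma\ge\log N$, put
\[
\zeta=\Gamma\sqrt{\mu r/\ntwo}.
\]
We will always have $\zeta\le1/16$. This forces $\ntwo\ge100$ and $\Gamma\ge1$, and hence $\zeta\ge1/\sqrt{\ntwo}$.

\begin{lem}\label{main}
Assume (\ref{inc1}) and $\zeta\le1/16$. Let $\mathbb K\subset\R^{n_1\times n_2\times p}$ contain $0$, where $n_1n_2p\le N$. Let $D:\mathbb K\to\R^{n_1\times n_2\times d}$ and $Y:\mathbb K\to\R^{n_1\times n_2\times n_3}$ vanish at $0$ and satisfy, for all $\Z,\Z'\in\mathbb K$ and all $i,j$,
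\begin{equation}\label{lemhyp}
\norm{D(\Z)_{ij}-D(\Z')_{ij}}_2\le\kappa\norm{\Z_{ij}-\Z'_{ij}}_2,\qquad
\norm{Y(\Z)-Y(\Z')}_F\le\norm{D(\Z)-D(\Z')}_F .
\end{equation}
Put $g(\Z)=\kappa\zeta\norm{\Z}_1+\sqrt{\none}\,\norm{D(\Z)^\perp}_*$. There is a universal $C_1\ge1$ such that, for each fixed $t>0$, with probability at least $1-e^{-11\Gamma}$,
\[
\norm{\PP_\Omega Y(\Z)}_1\le\rho\norm{Y(\Z)}_1+C_1t\qquad\text{for all }\Z\in\mathbb K\text{ with }g(\Z)\le t .
\]
\end{lem}

\begin{proof}
\emph{Step 1: a partition of the positions.} Let $m=\lfloor\ntwo/(64\mu r\Gamma)\rfloor$. As $\zeta\le1/16$, we have $m\ge\ntwo/(128\mu r\Gamma)$, that is, $\zeta\sqrt m\ge\sqrt{\Gamma/128}$. We claim that the positions $(i,j)$ can be partitioned into $m$ groups such that each group $I$ has at most $2\none/m$ positions in any row or column, and
\begin{equation}\label{inj}
\norm{\A}_F^2\le2m\norm{\PP_I\A}_F^2\qquad\text{for all }\A\in T.
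\end{equation}
Assign the positions to groups independently and uniformly. By (\ref{inc1}), the projection of $\bm e_i\bm e_j^\top$ onto $T_k$ has squared norm at most $\delta=2\mu r/\ntwo$. The compression of $\PP_I$ to $T_k$ is therefore a sum as in (F3), with $q=1/m$ and $q/(8\delta)\ge4\Gamma$. So (\ref{inj}) fails for some group with probability at most $md\,n_1n_2N^{-4}\le N^{-2}$. By the scalar Chernoff bound, a given row or column count exceeds $2\none/m$ with probability at most $e^{-\none/(3m)}\le N^{-21}$. Hence a good partition exists. We fix one. It does not depend on $\Omega$.

\emph{Step 2: comparison of distances.} Fix a group $I$. Let $\bm B$ have entries $\sqrt{1+4m}$ on $I$ and $1$ elsewhere. Its rows and columns have $\ell_2$-norm at most $3\sqrt{\none}$, and $\norm{\bm B}_\infty^2\le5m\le\none/\Gamma$. For any $\D$, apply (\ref{inj}) to $\D-\D^\perp$. This gives
\[
\norm{\D}_F^2\le2m\norm{\PP_I\D-\PP_I\D^\perp}_F^2+\norm{\D^\perp}_F^2\le4m\norm{\PP_I\D}_F^2+\norm{\bm B\circ\D^\perp}_F^2,
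\]
where $\bm B$ multiplies every slice. Define
\[
\Lambda(\Z)=\big(2\kappa\sqrt m\,\PP_I\Z,\ \bm B\circ D(\Z)^\perp\big).
\]
Taking $\D=D(\Z)-D(\Z')$ and using (\ref{lemhyp}), we obtain
\begin{equation}\label{compare}
\big\lVert\,|Y(\Z)|-|Y(\Z')|\,\big\rVert_F\le\norm{\Lambda(\Z)-\Lambda(\Z')}_F .
\end{equation}

\emph{Step 3: radius and width.} Let $\mathbb K_I=\{\Z\in\mathbb K: g(\Z)\le t,\ \norm{\PP_I\Z}_1\le\norm{\Z}_1/m\}$. These $m$ sets cover $\{g\le t\}$. On $\mathbb K_I$,
\[
\norm{2\kappa\sqrt m\,\PP_I\Z}_1\le\frac{2t}{\zeta\sqrt m}\le\frac{23t}{\sqrt\Gamma},\qquad
\norm{D(\Z)^\perp}_*\le\frac{t}{\sqrt{\none}} .
\]
Taking $\Z'=0$ in (\ref{compare}) gives
\begin{equation}\label{radius}
\sup_{\mathbb K_I}\norm{Y(\Z)}_F\le24t/\sqrt\Gamma .
\end{equation}
Let $\G,\G'$ and $\bm G_1,\dots,\bm G_d$ be independent standard Gaussian arrays. By (\ref{compare}), (F1) and norm duality,
\[
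\E\sup_{\mathbb K_I}\ip{\G}{|Y(\Z)|}\le\frac{23t}{\sqrt\Gamma}\,\E\norm{\G'}_\infty+\frac{t}{\sqrt{\none}}\,\E\max_k\norm{\bm B\circ\bm G_k}.
\]
Here $\E\norm{\G'}_\infty\le\sqrt{2\log(2N)}\le2\sqrt\Gamma$. The function $\norm{\bm B\circ\bm G_k}$ is $\norm{\bm B}_\infty$-Lipschitz in $\bm G_k$. By Gaussian concentration and (F2), the expected maximum is at most $\E\norm{\bm B\circ\bm G_1}+\norm{\bm B}_\infty\sqrt{2\log d}\le C\sqrt{\none}$. Thus
\begin{equation}\label{width}
\E\sup_{\mathbb K_I}\ip{\G}{|Y(\Z)|}\le Ct .
\end{equation}

\emph{Step 4: the random support.} Let $\omega$ be the indicator tensor of $\Omega$, and let $f(\omega)=\sup_{\mathbb K_I}\ip{\omega-\rho}{|Y(\Z)|}$. For an independent copy $\omega'$, Jensen's inequality gives $\E f\le\E\sup_{\mathbb K_I}\ip{\omega-\omega'}{|Y(\Z)|}$. Put $\xi=|\omega-\omega'|$ and take $\G$ independent of $\xi$. Then $\omega-\omega'$ has the law of
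\[
\xi\circ\operatorname{sgn}\G=\sqrt{\pi/2}\;\E[\G\mid\xi,\ \xi\circ\operatorname{sgn}\G].
\]
By Jensen's inequality again and (\ref{width}), $\E f\le\sqrt{\pi/2}\,Ct$. The function $f$ is convex, and it is $(24t/\sqrt\Gamma)$-Lipschitz by (\ref{radius}). By (F4), $f\le\E f+120t$ except with probability $e^{-12\Gamma}$. A union bound over the $m\le e^\Gamma$ groups completes the proof.
\end{proof}

We set $c_0=1/(4C_1)$, so $\lambda^{-1}=4C_1\sqrt{\none}$. For tensors $\HH$ and $\D$, define
\[
\Xi(\HH,\D)=\lambda^{-1}\big(\norm{\phi(\LL_0)+\D}_*-\norm{\phi(\LL_0)}_*\big)+\norm{\X-\LL_0-\HH}_1-\norm{\X-\LL_0}_1 .
\]
The subgradient inequality for the nuclear norm bounds the first bracket below by $\ip{\W}{\D}+\norm{\D^\perp}_*$. Since $\SSS_0$ vanishes off $\Omega$, the triangle inequality then gives
\begin{equation}\label{basic}
\Xi(\HH,\D)\ge\lambda^{-1}\ip{\W}{\D}+4C_1\sqrt{\none}\,\norm{\D^\perp}_*+\norm{\HH}_1-2\norm{\PP_\Omega\HH}_1-2\norm{\NN}_1 .
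\end{equation}
We will also use $\lambda^{-1}\sqrt{\mu r/(n_1n_2)}\le4C_1\zeta$.

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}
Put $\eta=1-2\rho$ and $c_1=(24C_1)^{-2}$. Then (\ref{rank1}) says $24C_1\kappa\zeta\le\eta$, and in particular $\zeta\le1/16$. We use Lemma \ref{main} with
\[
\mathbb K=\{\HH:\norm{\LL_0+\HH}_\infty\le R\},\qquad D(\HH)=\phi(\LL_0+\HH)-\phi(\LL_0),\qquad Y(\HH)=\HH .
\]
Its hypothesis (\ref{lemhyp}) follows from (\ref{bilip}). Since $\norm{D(\HH)^\perp}_*\le\norm{D(\HH)}_1\le\kappa\sqrt d\,\norm{\HH}_1$ and $\zeta\ge1/\sqrt{\ntwo}$,
\[
\kappa\zeta\norm{\HH}_1\le g(\HH)\le2N\kappa\zeta\norm{\HH}_1\le4N^2R\,\kappa\zeta .
\]
Apply the lemma at $t=2^l\kappa\zeta\epsilon$ for $0\le l\le\lceil\log_2(4N^2R/\epsilon)\rceil$. There are at most $N\log(eR/\epsilon)=e^\Gamma$ such values. If $\norm{\HH}_1\ge\epsilon$, one of them lies in $[g(\HH),2g(\HH)]$. Hence, with probability at least $1-N^{-10}$,
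\begin{equation}\label{peel}
\norm{\PP_\Omega\HH}_1\le\rho\norm{\HH}_1+2C_1g(\HH)\qquad\text{for all }\HH\in\mathbb K\text{ with }\norm{\HH}_1\ge\epsilon .
\end{equation}

Suppose that $\phi$ is $\epsilon$-conical and $0<\norm{\HH}_1<\epsilon$. Write $\HH=t\HH'$ with $\norm{\HH'}_1=\epsilon$ and $0<t<1$. Then $\HH'\in\mathbb K$. By (\ref{conical}), $\norm{D(\HH)-tD(\HH')}_1\le\norm{\HH}_1/N$. As $\sqrt{\none}/N\le\kappa\zeta$, it follows that $t\,g(\HH')\le g(\HH)+\kappa\zeta\norm{\HH}_1$. Multiplying (\ref{peel}) for $\HH'$ by $t$ gives
\begin{equation}\label{nsp1}
\norm{\PP_\Omega\HH}_1\le(\rho+4C_1\kappa\zeta)\norm{\HH}_1+2C_1\sqrt{\none}\,\norm{D(\HH)^\perp}_* .
\end{equation}
By (\ref{peel}), inequality (\ref{nsp1}) also holds whenever $\norm{\HH}_1\ge\epsilon$, whether or not $\phi$ is conical.

By (\ref{inc2}), $\lambda^{-1}|\ip{\W}{D(\HH)}|\le4C_1\kappa\zeta\norm{\HH}_1$. So, for each $\HH\in\mathbb K$ satisfying (\ref{nsp1}), inequality (\ref{basic}) gives
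\[
\Xi(\HH,D(\HH))\ge(\eta-12C_1\kappa\zeta)\norm{\HH}_1-2\norm{\NN}_1\ge\tfrac\eta2\norm{\HH}_1-2\norm{\NN}_1 .
\]
A minimizer $\hat\LL=\LL_0+\HH$ exists by compactness, and it has $\Xi(\HH,D(\HH))\le0$. Both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}
Take $\Gamma=\log N$, and put
\[
k_0=2\rho n_3+12\log N,\qquad \nu=6K\sqrt{k_0/s}+2C_1K\zeta .
\]
Note that $\gamma=K/(64\theta)$. For $c_2$ small, (\ref{rank2}) implies $\zeta\le1/16$, $\rho\le1/8$ and $4\nu\le\gamma$. A tube contains more than $k_0$ indices of $\Omega$ with probability at most $e^{(e-1)\rho n_3-k_0}\le N^{-12}$. So, except with probability $N^{-11}$, no tube does.

\emph{Step 1: an inequality at the true tensor.} We show that, with probability at least $1-N^{-10}$, every $\Z=(\HH,\F)$ satisfies
\begin{equation}\label{nsp2}
\norm{\PP_\Omega\HH}_1\le\rho\norm{\HH}_1+\nu\norm{\Z}_1+2C_1\sqrt{\none}\,\norm{(\ten J_{\LL_0}\Z)^\perp}_* .
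\end{equation}
Fix a position and write $\bm J=\bm J(\x_{ij})$. By (\ref{sep}), the rule $\bm J(\h,\f)\mapsto\h$ is well defined and $2$-Lipschitz on the images of $s$-sparse vectors. By (F5) it extends to a $2$-Lipschitz map $\psi_{ij}:\R^d\to\R^{n_3}$, and $\psi_{ij}(0)=0$. For any $\z=(\h,\f)$, let $\z_s$ keep its $s$ largest entries in absolute value. Then $\norm{\z-\z_s}_2\le\norm{\z}_1/\sqrt s$. Comparing with $\z_s$ and using $\norm{\bm J}\le K$, we get
\begin{equation}\label{demix}
\norm{\h-\psi_{ij}(\bm J\z)}_2\le(1+2K)\norm{\z-\z_s}_2\le3K\norm{\z}_1/\sqrt s .
\end{equation}
Let $\Psi(\Z)$ have tubes $\psi_{ij}(\bm J(\x_{ij})\Z_{ij})$. Apply Lemma \ref{main} on the whole space, with $D=\ten J_{\LL_0}$, $Y=\Psi/2$, $\kappa=K$ and $t=1$. Except with probability $N^{-11}$, all $\Z$ with $g(\Z)=1$ satisfy
\[
\norm{\PP_\Omega\Psi(\Z)}_1\le\rho\norm{\Psi(\Z)}_1+2C_1g(\Z).
\]
By (\ref{demix}) and the Cauchy--Schwarz inequality in each tube, $\norm{\PP_\Omega(\HH-\Psi(\Z))}_1\le3K\sqrt{k_0/s}\,\norm{\Z}_1$. The same bound holds for $\rho\norm{\HH-\Psi(\Z)}_1$, because $\rho\sqrt{n_3}\le\sqrt{k_0}$. This proves (\ref{nsp2}) when $g(\Z)=1$. Here $g$ is a norm and (\ref{nsp2}) is homogeneous, so it holds for all $\Z$.

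By (\ref{inc3}), $\lambda^{-1}|\ip{\W}{\ten J_{\LL_0}\Z}|\le4C_1K\zeta\norm{\Z}_1\le2\nu\norm{\Z}_1$. Combining this with (\ref{basic}), (\ref{nsp2}) and $4\nu\le\gamma$, we obtain, for all $\HH$ and $\F$,
\begin{equation}\label{sharp}
\Xi\big(\HH,\ten J_{\LL_0}(\HH,\F)\big)+\gamma\norm{\F}_1\ge(1-2\rho-\gamma)\norm{\HH}_1-2\norm{\NN}_1 .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: one iteration.} Write $P(\F)=\norm{\F}_1+\beta\norm{\F}_F^2$, $\HH^t=\LL^t-\LL_0$ and $\HH=\LL^{t+1}-\LL_0$. Let $\F$ be the fault tensor returned with $\LL^{t+1}$. Apply (\ref{fault}) in each tube with $\x=\LL^t_{ij}$ and $\x'=\x_{ij}$. This gives a tensor $\F^*$ with
\[
\phi(\LL^t)+\ten J_{\LL^t}(\LL_0-\LL^t,\F^*)=\phi(\LL_0).
\]
The argument of the nuclear norm at $(\LL^{t+1},\F)$ is therefore $\phi(\LL_0)+\D$, where $\D=\ten J_{\LL^t}(\HH,\F-\F^*)$. Comparing with the feasible pair $(\LL_0,\F^*)$ gives
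\begin{equation}\label{opt}
\Xi(\HH,\D)\le\gamma P(\F^*)-\gamma P(\F)+\tau .
\end{equation}

We now express $\D$ through $\ten J_{\LL_0}$. Fix a position, and let $\h,\h^t,\f,\f^*$ be the corresponding tubes. Put $\p=\y(\x_{ij})-\y(\LL^t_{ij})$, $\bm\Sigma_t=\bm\Sigma(\LL^t_{ij})$ and $\bm\Sigma_*=\bm\Sigma(\x_{ij})$. Let $(\bm u,\bm v)$ solve (\ref{lin}) for $\bm\Sigma_t$ and the input $(\h,\f-\f^*)$. The same pair solves (\ref{lin}) for $\bm\Sigma_*$ and the input $(\h,\tilde\f)$, where
\[
\tilde\f=\f-\f^*+(\bm\Sigma_t-\bm\Sigma_*)\bm u .
\]
Hence $\D=\ten J_{\LL_0}(\HH,\tilde\F)$. By the Lipschitz bound on $\sigma'$, the definition of the gain and (\ref{taylor}),
\begin{align*}
\norm{(\bm\Sigma_t-\bm\Sigma_*)\bm u}_1&\le\beta\norm{\p}_2\norm{\bm u}_2\le\beta K\norm{\p}_2\big(\norm{\h}_2+\norm{\f}_2+2\norm{\p}_2\big)\\
&\le\beta\big(\norm{\h}_2^2+\norm{\f}_2^2+\tfrac52K^2\norm{\p}_2^2\big).
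\end{align*}
Also, (\ref{taylor}) gives $2\norm{\f^*}_1+\beta\norm{\f^*}_2^2\le5\beta\norm{\p}_2^2$ and $\norm{\p}_2\le K\norm{\h^t}_2$. Summing over the positions,
\begin{equation}\label{faultsum}
\norm{\tilde\F}_1-P(\F)+P(\F^*)\le\beta\norm{\HH}_F^2+8\beta K^4\norm{\HH^t}_F^2\le2\beta R\big(\norm{\HH}_1+8K^4\norm{\HH^t}_1\big).
\end{equation}
Apply (\ref{sharp}) to $(\HH,\tilde\F)$, and then use (\ref{opt}), (\ref{faultsum}) and the value of $\gamma$. We get
\[
\big(\tfrac34-\tfrac1{64}\big)\norm{\HH}_1\le\tfrac1{32}\norm{\HH}_1+\tfrac14\norm{\HH^t}_1+2\norm{\NN}_1+\tau .
\]
So $\norm{\HH}_1\le\frac12\norm{\HH^t}_1+4\norm{\NN}_1+2\tau$, and the theorem follows by induction.
\end{proof}

\subsection{Proof of Proposition \ref{proprom}}
\begin{proof}
At a fixed position, $\bm J(\x_{ij})(\h,\f)=\bm J_1\bm Q\h+\bm J_2\f$, where $\bm J_1=\nabla\phi_0(\bm g_{ij})$ and $\bm J_2$ do not depend on $\bm Q$. The pseudo-inverse satisfies $\bm J_1^\dagger\bm J_1=\bm I$ and $\norm{\bm J_1^\dagger}\le1$. So this vector has norm at least $\norm{\bm Q\h+\bm J_1^\dagger\bm J_2\f}_2$.

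Fix a support of size $2s$. Then $\h$ and $\bm J_1^\dagger\bm J_2\f$ range over fixed subspaces of total dimension at most $2s$. Let $\bm\Pi_1,\bm\Pi_2$ be the projections onto them. If $\norm{\bm\Pi_2\bm Q\bm\Pi_1}\le1/2$, then $\norm{(\bm I-\bm\Pi_2)\bm Q\h}_2\ge\norm{\h}_2/2$, and (\ref{sep}) holds on this support. For unit vectors $\bm u,\bm v$ we have $\mathbb P(|\ip{\bm u}{\bm Q\bm v}|>1/4)\le2e^{-n_3/32}$. Using $1/4$-nets of the two unit spheres, the norm exceeds $1/2$ with probability at most $2\cdot9^{2s}e^{-n_3/32}$. There are at most $N(e(n_3+M)/s)^{2s}$ choices of position and support. A union bound proves the claim for $c_3$ small.
\end{proof}

\subsection{Proof of Proposition \ref{propscale}}
\begin{proof}
Let $\x_{ij}=\x_j=(1+j/n)\bm e_1$. Let $\phi_0$ be the identity outside the balls of radius $1/(3n)$ around these points. In the $j$-th ball, let
\[
\phi_0(\x_j+\h)=\x_j+\bm Q_j(\norm{\h}_2)\h .
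\]
Here $\bm Q_j(\cdot)$ is a smooth path in $SO(n)$ that equals $\bm I$ near $0$ and near $1/(3n)$, with $\norm{t\,\bm Q_j'(t)}\le1$. Then $\phi_0$ and its inverse are $2$-Lipschitz, so $\phi=2\phi_0$ has distortion $4$. Only the first slice of $\phi(\LL_0)$ is nonzero. It has rank one and $\norm{\W_{ij}}_2\le2/n$, and (\ref{inc1}) and (\ref{inc2}) hold with $\mu=4$.

List all maps $k_l:\{1,\dots,n\}\to\{1,\dots,n\}$, $1\le l\le n^n$. Choose small numbers $t_1>t_2>\cdots>0$ with large consecutive ratios. The speed limit is on the scale of $\log t$, so the paths can be chosen with
\[
\bm Q_j(t_l\norm{\x_j}_2)\,\bm e_{k_l(j)}=-\bm e_1\qquad\text{for all }j,l.
\]
With probability at least $1-n(1-\rho)^n$, there is an $l$ with $(1,j,k_l(j))\in\Omega$ for every $j$. Let $\SSS_0$ equal $t_l\norm{\x_j}_2$ at these indices and $0$ elsewhere. Then $\phi(\X)$ is $\phi(\LL_0)$ with its first row multiplied by $1-t_l$. So $(\X,0)$ has a strictly smaller objective value than $(\LL_0,\SSS_0)$.
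\end{proof}

\subsection{Proof of Proposition \ref{propquery}}
\begin{proof}
Put $q=n_3/2$, $n=n_1$ and $a=\sqrt{\rho q}$. Draw $\bm c_{ij}\in\{0,1\}^q$ with independent Bernoulli$(\rho)$ entries. Independently draw uniform $\bm u_i,\bm v_j\in\{\pm1\}^q$, and let $\z_{ij}=\sqrt\rho\,\bm u_i\circ\bm v_j$. Let $E$ be the event that all $\norm{\bm c_{ij}}_2\le2a$ and that, within each of the two families, all pairwise distances are at least $a/2$. By Chernoff bounds, $\mathbb P(E)\to1$.

On $E$, with $\chi(t)=\min\{1,\max\{0,2-16t/a\}\}$, define
\[
f_1(\x)=\sum_{ij}\chi(\norm{\x-\bm c_{ij}}_2)\,\z_{ij},\qquad f_2(\y)=\sum_{ij}\chi(\norm{\y-\z_{ij}}_2)\,\bm c_{ij},
\]
\[
\phi_0(\x,\y)=\big(\x-f_2(\y+f_1(\x)),\ \y+f_1(\x)\big).
\]
The summands have disjoint supports, so $f_1$ and $f_2$ are $32$-Lipschitz. Thus $\phi_0$, a composition of two shears, and its inverse are $33^2$-Lipschitz. Let $\phi=33^2\phi_0$ and $\x_{ij}=(\bm c_{ij},0)$. Then $\phi_0(\x_{ij})=(0,\z_{ij})$, so $r=1$. Conditions (\ref{inc1}) and (\ref{inc2}) hold with $\mu=q$, as $\norm{\W_{ij}}_2=\sqrt q/n$. The map $\phi$ is affine within distance $a/16$ of each true tube. So, for large $q$, Theorem \ref{thm1} applies with $R=2$ and $\epsilon=1$.

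Form $\X$ by setting to $1$ the entries of $\Omega$ in the first $q$ slices. Let $\bm c'_{ij}$ be a conditionally independent copy of $\bm c_{ij}$ given $\X$. The two copies differ in each coordinate independently with probability $2\rho(1-\rho)/(2-\rho)\ge2\rho/3$. Hence, for any point $\x$ computed from $\X$ and independent coins,
\[
\mathbb P(\norm{\x-\bm c_{ij}}_2\le a/8)^2\le\mathbb P(\norm{\bm c_{ij}-\bm c'_{ij}}_2\le a/4)\le e^{-c'\rho q}
\]
for a universal $c'>0$. The same argument applies to $\z_{ij}$, which is uniform on a scaled cube and independent of $\X$.

Both $\phi_0$ and $\phi_0^{-1}$ fix $(\x,\y)$ unless $\x$ is within $a/8$ of some $\bm c_{ij}$ or $\y$ is within $a/8$ of some $\z_{ij}$. Run the algorithm with $\phi_0$ replaced by the identity, stopping it after $Q=e^{c\rho n_3}$ queries. Its queries and output then depend only on $\X$ and its coins. Except with probability $(2Qn^2+1)e^{-c'\rho q/2}$, no query enters one of these balls and the output is not $\LL_0$. In that case, on $E$, the true run is the same. For $c$ small this probability tends to zero. Averaging over the instances in $E$ gives the claim.
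\end{proof}

\end{document}
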